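# Margin Based Feature Selection - A Short Proof of the Generalization Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature selection uses the training sample to decide which coordinates a classifier will see, so it can itself overfit. Gilad-Bachrach, Navot and Tishby (2004) proved that the 1-Nearest Neighbor rule still generalizes if few features are selected and most margins are large. We prove their bound from first principles. The classifier is rounded to a word over a three-letter alphabet, and one union bound over words handles all classifiers, feature sets and margins together. The only other tools are Markov's inequality and a comparison of volumes. The resulting bound is stronger than the original, and it holds for every classifier on the selected features.

## 1. Introduction

When data have many coordinates, it is common to keep a few of them and classify by the nearest training point in those coordinates. The training error of this 1-NN rule is usually zero, whether or not the coordinates were chosen well. Gilad-Bachrach et al. (2004) proposed to judge the choice by its margins. Their main theorem bounds the error of 1-NN simultaneously for all feature sets and all values of the margin.

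Their proof embeds the nearest neighbor rules in a class of Lipschitz functions, estimates its fat-shattering dimension, and invokes a theorem of Bartlett (1998). Most of the work lies in that theorem, which rests on symmetrization and on the combinatorial covering estimate of Alon et al. (1997). Gottlieb, Kontorovich and Krauthgamer (2014) take the same route in doubling spaces, while von Luxburg and Bousquet (2004) use Rademacher averages. Anthony and Ratsaby (2016) give related bounds for general classifiers on metric spaces.

Two lighter methods are known. Gottlieb, Kontorovich and Nisnevitch (2014) use sample compression, but their bound concerns a different classifier, the 1-NN rule of a condensed sample. The *robustness* method of Xu and Mannor (2012) divides the space into small cells and compares the empirical and true masses of the cells (see also Sokolić et al., 2017). It is the closest work to ours, and the shortest earlier route to the theorem that we know.

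In this paper we keep the observation, used by Xu and Mannor, that a classifier is constant on a small cell containing a point of large margin. We use it to round the classifier $h$ to a member $g$ of a countable list fixed in advance. Rounding can only increase the true error, and it spoils only training points of small margin. The proof is then the chain

$$er_{\mathcal D}(h)\;\le\; er_{\mathcal D}(g)\;\le\;\hat{er}_S(g)+\epsilon\;\le\;\hat{er}^{\gamma}_S(h)+\epsilon, \tag{1}$$

whose middle step is the union bound known as *Occam's razor* (Blumer et al., 1987). The ingredients are classical, and our contribution is this reduction.

Section 2 recalls the margins. Section 3 defines the rounding and compares it to the robustness method. Section 4 states the bounds, including a necessary restriction on the range of the original formula, and section 5 concludes. Appendix A contains the complete proofs.

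## 2. Margins

For a set of features $F\subseteq\{1,\dots,N\}$ write $\|z\|_F=(\sum_{i\in F}z_i^2)^{1/2}$. A *classifier on $F$* is a measurable function $h:\mathbb R^N\to\{\pm1\}$ that depends only on the coordinates in $F$. The main example is 1-NN with the distance $\|\cdot\|_F$, with ties broken, say, by the lowest index.

### 2.1. Sample-Margin

**Definition 1** *The* sample-margin *of $x$ with respect to a classifier $h$ on $F$ is its distance from the decision boundary,*

$$\inf\{\|x-x'\|_F:\ h(x')\ne h(x)\},$$

*where $\inf\emptyset=\infty$.*

Thus, if $x$ has sample-margin at least $\gamma$, then $h$ is constant on every set that contains $x$ and has $\|\cdot\|_F$-diameter less than $\gamma$. The proof uses no other property of margins.

### 2.2. Hypothesis-Margin

The *hypothesis-margin* of a labeled point $x$ for 1-NN (Crammer et al., 2002) is

$$\tfrac12\big(\|x-\mathbf{nearmiss}(x)\|_F-\|x-\mathbf{nearhit}(x)\|_F\big),$$

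where $\mathbf{nearhit}(x)$ and $\mathbf{nearmiss}(x)$ are the closest sample points with the label of $x$ and with the opposite label. If this quantity is at least $\gamma$, a move of less than $\gamma$ leaves $x$ strictly closer to $\mathbf{nearhit}(x)$ than to any point of the opposite label. The sample-margin is then at least $\gamma$ too. Hence our bounds for 1-NN also hold with the hypothesis-margin.

## 3. Prototype Rules

Fix a closed ball $B\subset\mathbb R^N$ of radius $R>0$ and a feature set $F$. Distances and diameters refer to $\|\cdot\|_F$.

### 3.1. A Fixed Sequence of Prototypes

We choose prototypes by farthest-first traversal (Gonzalez, 1985), without looking at the sample. Let $c_0$ be the center of $B$. For $k=0,1,\dots$ put

$$r_k=\max_{x\in B}\ \min_{0\le i\le k}\|x-c_i\|_F,$$

and let $c_{k+1}$ be a point of $B$ attaining the maximum. The *cells of level $k$* are the sets $V_0,\dots,V_k$, where $V_i$ consists of the points of $B$ whose nearest prototype among $c_0,\dots,c_k$ is $c_i$. Ties go to the lowest index.

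### 3.2. Rounding a Classifier

**Definition 2** *A word $(v_0,\dots,v_k)\in\{-1,0,1\}^{k+1}$ defines the* $(F,k)$-rule *that equals $v_i$ on $V_i$. The* rounding *of $h$ at level $k$ is the $(F,k)$-rule with*

$$v_i=\begin{cases}y&\text{if } h(V_i)=\{y\},\\ 0&\text{otherwise.}\end{cases}$$

Labels are $\pm1$, so the prediction $0$ is always a mistake. This convention is familiar from partial concept classes (Long, 2001; Alon et al., 2021). It makes the loss of the rounding an upper bracket, in the sense of Dudley (1978), for the loss of $h$.

### 3.3. Comparison to Robustness

Xu and Mannor (2012) do not treat feature selection, but their method can be adapted to it. Once small cells have been constructed, it takes the following steps.

1. Show that the margin condition makes the algorithm *pseudo robust* for the partition into labeled cells.
2. Bound the $\ell_1$ distance between the empirical and true cell masses by the Bretagnolle–Huber–Carol multinomial inequality.
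3. Expand the error in conditional expectations over the cells, exchange true masses for empirical ones, and estimate separately the terms from robust and non-robust training points.
4. Take further union bounds over the number of cells and over $F$.

The multinomial inequality is itself proved by a binomial tail bound and a union bound over sets of cells. So both arguments count objects of the same kind, and both need small cells. Rounding removes the passage from this count to an $\ell_1$ distance and back to an error rate, since the objects counted are already prediction rules. Steps 1–3 give way to two pointwise comparisons of $g$ with $h$, and the three union bounds become one sum in which neither $h$ nor $\gamma$ appears.

## 4. Theoretical Analysis

The bounds involve three error rates.

**Definition 3** *For a distribution $\mathcal D$, a sample $S=\{(x_j,y_j)\}_{j=1}^m$ and a rule $g$, let*

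$$er_{\mathcal D}(g)=\Pr_{(x,y)\sim\mathcal D}[g(x)\ne y],\qquad \hat{er}_S(g)=\frac1m\big|\{j: g(x_j)\ne y_j\}\big|.$$

*For a classifier $h$ on $F$ and $\gamma>0$, let*

$$\hat{er}^\gamma_S(h)=\frac1m\big|\{j:\ h(x_j)\ne y_j\ \text{ or }\ x_j\text{ has sample-margin}<\gamma\}\big|.$$

In both theorems $\mathcal D$ is a distribution supported on $B\times\{\pm1\}$, the sample is $S\sim\mathcal D^m$, and $0<\delta<1$.

**Theorem 1** (Gilad-Bachrach et al., 2004) *With probability at least $1-\delta$, for every $F$ and every $\gamma\in(0,1]$, the 1-NN rule $h$ on the features $F$ satisfies*

$$er_{\mathcal D}(h)\le\hat{er}^\gamma_S(h)+\sqrt{\frac2m\left(d\ln\left(\frac{34em}{d}\right)\log_2(578m)+\ln\frac{8}{\gamma\delta}+(|F|+1)\ln N\right)}, \tag{2}$$

*where $d=(64R/\gamma)^{|F|}$, provided that $d\le 92m$.*

The original statement leaves the range of $d$ implicit. A restriction is necessary because $\ln(34em/d)$ changes sign at $d\approx92.4m$. An example at the end of appendix A shows that the statement is false with $93$ in place of $92$.

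Our argument gives the following stronger result, which needs no restriction.

**Theorem 2** *With probability at least $1-\delta$, for every $F$, every classifier $h$ on $F$ and every $\gamma>0$,*

$$er_{\mathcal D}(h)\le\hat{er}^\gamma_S(h)+\sqrt{\frac2m\left(3d_0+\ln\frac8\delta+(|F|+1)\ln N\right)}, \tag{3}$$

*where $d_0=(6R/\gamma)^{|F|}$.*

In (3) the product of logarithms has become the constant $3$, the base $64$ has become $6$, and the term $\ln(1/\gamma)$ is gone. In particular, (2) holds for all $\gamma\in(0,1]$ under the usual convention that $\ln(34em/d)$ stands for $\max\{1,\ln(34em/d)\}$.

## 5. Summary and Further Research Directions

The margin bound for feature selection is Occam's razor applied to a word of $\lfloor d_0\rfloor+1$ letters. The proof does not use the way the classifier was trained. It therefore also covers 1-NN with learned weights on the selected features, such as the weights found by the *Simba* algorithm of Gilad-Bachrach et al. (2004).

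Our prototypes fill the whole ball, even if the data occupy a small part of it. It would be interesting to have an equally short argument in which $d_0$ is replaced by a covering number of the sample itself, without bringing back a factor of $\ln m$.

## A. Complementary Proofs

Two textbook facts are needed, and we prove both. The first is the volume estimate for packings (see Kolmogorov & Tikhomirov, 1959).

**Lemma 1** *If $k+1>(6R/\gamma)^{|F|}$, then every cell of level $k$ has diameter less than $\gamma$.*

**Proof:** The diameters are at most $2r_k$, which is $0$ if $F$ is empty. Let $n=|F|\ge1$. Since $R\ge r_0\ge r_1\ge\cdots$, the points $c_0,\dots,c_k$ are pairwise at least $r_k$ apart. The open balls of radius $r_k/2$ around their projections to $\mathbb R^F$ are therefore disjoint, and they lie in a ball of radius $3R/2$. Comparing volumes gives $(k+1)r_k^n\le(3R)^n$, so $2r_k<\gamma$. □

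The second is a weak form of Hoeffding's (1963) inequality.

**Lemma 2** *For a fixed rule $g$ and $\epsilon>0$,*

$$\Pr\big[er_{\mathcal D}(g)>\hat{er}_S(g)+\epsilon\big]\le e^{-m\epsilon^2/2}.$$

**Proof:** Let $p=er_{\mathcal D}(g)$ and let $Z_j$ be the indicator of $g(x_j)\neq y_j$. Since $e^{-t}\le1-t+t^2/2$ for $t\ge0$, we have $\mathbb E\,e^{-\epsilon Z_j}\le 1-\epsilon p+\epsilon^2/2\le e^{-\epsilon p+\epsilon^2/2}$. By independence and Markov's inequality for $e^{-\epsilon\sum_j Z_j}$, the probability is at most $e^{\epsilon m(p-\epsilon)}e^{m(-\epsilon p+\epsilon^2/2)}=e^{-m\epsilon^2/2}$. □

**Proof (of theorem 2):** Put

$$\epsilon_{F,k}=\sqrt{\frac2m\left(3k+\ln\frac8\delta+(|F|+1)\ln N\right)}.$$

For each $F$ and $k$ there are at most $3^{k+1}$ rules, and none depends on $S$. By lemma 2, the probability that some $(F,k)$-rule $g$, for some $F$ and $k$, has $er_{\mathcal D}(g)>\hat{er}_S(g)+\epsilon_{F,k}$ is at most

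$$\sum_F\sum_{k\ge0}\frac{3^{k+1}e^{-3k}\,\delta}{8N^{|F|+1}}\;\le\;\frac{3\delta}8\cdot\sum_{k\ge0}4^{-k}\cdot\frac{N+1}{N}\;\le\;\delta .$$

Here we used $3e^{-3}<1/4$ and $\binom Nn\le N^n$ for $0\le n\le N$.

Fix a sample in $B\times\{\pm1\}$ outside this event. Given $F$, $h$ and $\gamma$, let $g$ be the rounding of $h$ at level $k=\lfloor d_0\rfloor$.

- At each $x\in B$, the value $g(x)$ is either $h(x)$ or $0$. So $g$ errs wherever $h$ does, and $er_{\mathcal D}(h)\le er_{\mathcal D}(g)$.
- If $x_j$ has sample-margin at least $\gamma$, then $h$ is constant on its cell by lemma 1, so $g(x_j)=h(x_j)$. Hence $\hat{er}_S(g)\le\hat{er}^\gamma_S(h)$.

Thus (1) holds with $\epsilon=\epsilon_{F,k}$, and (3) follows because $k\le d_0$. □

**Proof (of theorem 1):** Note that $\log_2(578m)>9$ and $d_0\le d$. If $d\le34m$, then $\ln(34em/d)\ge1$, and (3) implies (2) term by term. If $34m<d\le92m$, then $\ln(34em/d)>0.004$. The quantity under the root in (2) then exceeds $2\cdot34\cdot0.004\cdot9>1$, so (2) holds trivially. □

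The proof is complete. The following example only shows why the range of $d$ in theorem 1 must be restricted.

**Example:** Take $N=R=1$, $F=\{1\}$, $\delta=1/4$ and $m\ge4$. Let $\mathcal D$ give mass $1/m$ to the labeled point $(1,-1)$ and split the rest equally between $(-1,-1)$ and $(0,+1)$. With probability $(1-1/m)^m(1-2^{1-m})>1/4$, the sample contains both of the latter points and misses the first. The decision boundary of 1-NN is then at $-1/2$, so $er_{\mathcal D}(h)=1/m$, while $\hat{er}^\gamma_S(h)=0$ for all $\gamma\le1/2$.

The quantity under the root in (2) is continuous in $d=64/\gamma$. It is positive at $d=92m$. At $d=93m$ it is less than

$$\frac2m\left(-\frac m2\log_2(578m)+\ln(46.5m)\right)<0 .$$

So it vanishes at some $d$ between $92m$ and $93m$. There $\gamma<1/2$, and (2) would read $1/m\le0$.
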